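# A TWO-TERM EXPANSION FOR THE WITHIN CLUSTER SUM OF SQUARES OF BIVARIATE K-MEANS CLUSTERS

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* k-means clusters; within cluster sum of squares; optimal quantization; regular hexagons; grain boundaries.

## ABSTRACT

A plane region of area $A$, bounded by finitely many disjoint rectifiable Jordan curves, carries the uniform density. The within cluster sum of squares of its optimal k-means partition is shown to be
$$\frac{5\sqrt3}{54}\,\frac Ak+\frac{\sigma\sqrt A}{k^{3/2}}+o(k^{-3/2}),\qquad \sigma>0 .$$
The coefficient $\sigma$ is the infimum of a line energy over all divisions of the region into grains of differently oriented hexagons, and the optimal partitions follow a minimizing sequence of such divisions. A corresponding expansion holds for every positive power of the distance. The line energy is defined by a variational formula and is not evaluated in closed form. For a regular hexagon or an equilateral triangle, $\sigma$ is a universal constant times the perimeter.

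## 1. INTRODUCTION

By a *region* we mean a bounded connected open set $\Omega\subset\mathbb R^2$ whose boundary consists of finitely many disjoint rectifiable Jordan curves. Its area is $A$ and its boundary has length $P$. Write $d_X(x)$ for the distance from $x$ to a set $X$, fix $r>0$, and put
$$M_k=\min_{\#X=k}\int_\Omega d_X(x)^r\,dx .$$
When $r=2$, $WSS=M_k/A$ is the within cluster sum of squares of the optimal k-means partition for the uniform density.

Wong (1981, Theorem 2) showed that $k\,WSS\to 5\sqrt3A/54$, the value given by regular hexagons. This limit goes back to Fejes Tóth (1959); see also Newman (1982) and, for the general theory, Graf and Luschgy (2000). Gruber (2001) proved that most optimal clusters are nearly regular hexagons. Bourne, Peletier and Theil (2014) gave energy bounds and a stability estimate when the number of centers is penalized. A recent survey is contained in Aydın and Iacobelli (2026).

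For convex polygons with at most six sides, Fejes Tóth's inequality and a covering by hexagons place the remainder in $WSS$ between $0$ and $O(k^{-3/2})$. We know of no published result showing, for any region, that the normalized remainder converges. The difficulty is that several effects have this same order. The hexagons may be rearranged along the boundary, they may be slightly strained throughout the region, and they may form grains with different orientations.

Limits involving such grains are known for other models. Friedrich, Kreutz and Schmidt (2021) and Kreutz and Ziereis (2026) treat rigid particle systems, which have no elastic strain. Lauteri and Luckhaus (2016) and Fortuna, Garroni and Spadaro (2023) treat a continuum model of strain and dislocations. We follow the plan of these papers, which consists of compactness, a formula for the cost of a straight interface, and gluing. Their theorems do not apply directly, since here the number of centers is prescribed and the clusters must fit a fixed boundary that is only rectifiable.

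In Section 2, the second term of $M_k$ is shown to exist and is identified, for every region and every $r>0$. Some special regions are considered in Section 3.

## 2. THE SECOND TERM OF THE WITHIN CLUSTER SUM OF SQUARES

Identify $\mathbb R^2$ with $\mathbb C$, let $\mathbb S$ be the unit circle, and write $\mathcal H^1$ for length. Let $c$ be the integral of $|x|^r$ over a regular hexagon of area 1 centered at 0. A *honeycomb* is the set of centers of a tiling by such hexagons. Its *orientation* is $e^{6i\theta}$, where $\theta$ is the direction joining two neighboring centers. The empty set is regarded as the only honeycomb of orientation 0.

The *orientation field* $w$ of a point set $X$ in an open set $U$ is the usual sixfold order parameter. It is 0 outside $U$. On the part of $U$ in the Voronoi cell $V_p$ of $p\in X$, it is the mean of $((q-p)/|q-p|)^6$ over those $q$ whose cells share an edge with $V_p$.

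A function $v\in BV$ is *pure jump* if $Dv$ is concentrated on its jump set $J_v$. A *polycrystal* in $\Omega$ is a function $u\in BV(\mathbb R^2;\mathbb C)$ with finitely many values and $|u|=1_\Omega$. With traces $v^\pm$ and normal $n_v$, put
$$F(v;S)=\int_{J_v\cap S}\varphi(v^+,v^-,n_v)\,d\mathcal H^1,\qquad F(v)=F(v;\mathbb R^2).$$
The function $\varphi$, defined in (6) below, depends only on $r$.

**Theorem 2.** *Let $\Omega$ be a region, let $r>0$, and let $\sigma(\Omega)$ be the infimum of $F$ over the polycrystals in $\Omega$. Then $0<\sigma(\Omega)<\infty$ and, as $k\to\infty$,*
$$M_k=cA\Big(\frac Ak\Big)^{r/2}+\sigma(\Omega)\Big(\frac Ak\Big)^{(r+1)/2}+o\big(k^{-(r+1)/2}\big).$$
*If $w_k$ is the orientation field of an optimal set of $k$ centers, there are polycrystals $u_k$ with $F(u_k)\to\sigma(\Omega)$ and $\|w_k-u_k\|_{L^1}\to0$.*

(Remark: For $r=2$ we have $c=5\sqrt3/54$, and division by $A$ gives the formula in the abstract.)

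In outline, the excess over the hexagonal value is first distributed among the cells (Lemma 1). A small excess forces the orientation to change only by jumps (Lemmas 2 to 4). Every polycrystal can be realized by a set of centers (Lemma 5). Conversely, every good set of centers gives a polycrystal of almost no greater cost (Lemmas 6 to 8 and Theorem 1). Finally the number of centers is adjusted to equal $k$.

Constants $C$ depend only on $r$ unless stated otherwise. For a disc $B$, the discs $2B,3B,\dots$ are concentric with it. Standard facts on $BV$ functions and densities of measures are taken from Ambrosio, Fusco and Pallara (2000). We also use the following three results.

**(R)** (Friesecke, James and Müller, 2002.) If $B$ is a disc and $y\in W^{1,2}(B;\mathbb R^2)$, some rotation $Q$ satisfies $\int_B|\nabla y-Q|^2\le C\int_B\operatorname{dist}^2(\nabla y,SO(2))$.

**(B)** (Bogovskiĭ, 1979.) A function $f\in L^4$ with mean zero on the unit disc equals $\operatorname{div}\psi$ for some $\psi\in W_0^{1,4}$ with $\|\nabla\psi\|_4\le C\|f\|_4$.

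**(T)** At almost every $z\in\partial\Omega$ we have $\mathcal H^1(\partial\Omega\cap B(z,\rho))=2\rho+o(\rho)$, and there is a half-plane $\Pi$ with $z\in\partial\Pi$ such that $(\Omega\triangle\Pi)\cap B(z,\rho)$ lies within $o(\rho)$ of $\partial\Pi$. This holds wherever the arc length parametrization has a unit derivative.

Put $m=r/2$, and define the *energy* of a finite set $X$ in $U$ by
$$\mathcal E(X,U)=\int_U\big(d_X^r-(1+m)c\big)\,dx+mc\,\#X .$$
By scaling,
$$\min_{\#X=k}\mathcal E(X,L\Omega)=L^{r+2}M_k-ck\qquad\text{when }L=\sqrt{k/A}.\tag{1}$$
We must show that (1) equals $\sigma(\Omega)L+o(L)$.

The first lemma is a quantitative form of the convexity arguments of Fejes Tóth, Wong and Gruber (1999). An inequality of the type (2) below is used by Bourne, Peletier and Theil (2014).

**Lemma 1.** *There is $\kappa\in(0,mc/6)$ such that every triangle $T$ with a vertex at 0, of angle $\alpha$, satisfies*
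$$\tau(T):=\int_T\big(|x|^r-(1+m)c\big)dx+\kappa+\frac{mc-6\kappa}{2\pi}\,\alpha\ \ge0 .$$
*Let $\delta(T)$ be the distance from $T$ to the equilateral triangles of area $1/6$ with a vertex at 0. If either $\tau(T)$ or $\delta(T)$ is small enough, then $\delta(T)^2/C\le\tau(T)\le C\delta(T)^2$.*

*Proof.* [I] Call the integral $I$. Let the other two vertices be $z+e$ and $z-e$, at distances $\rho e^{\lambda}$ and $\rho e^{-\lambda}$ from 0. As $\lambda$ varies, the area is fixed and the base turns about its midpoint, as in Wong's Lemma 1.1. Thus
$$\partial_\lambda I=|T|\int_{-1}^1s\,|z+se|^r\,ds .$$
Since $2z\cdot e=\rho^2\sinh2\lambda$, this derivative has the sign of $\lambda$, and $\partial^2_\lambda I>0$ at $\lambda=0$.

[II] Let $t=\tan(\alpha/2)$, $S=1+t^2$ and $K=\int_0^t(1+s^2)^mds$. An isosceles triangle of height $h$ has
$$I=\frac{Kh^{2m+2}}{1+m}-(1+m)cth^2.$$
This has a unique and nondegenerate minimum in $h$, equal to $-g(\alpha)$, where
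$$g(\alpha)=mct\,\big((1+m)ct/K\big)^{1/m}.$$
By the definition of $c$, the minimizer for $\alpha=\pi/3$ has area $1/6$, and $g(\pi/3)=mc/6$. With $y=(tS^m/K-1)/m$, differentiation gives
$$\frac{g'}g=\frac{S(1-y)}{2t},\qquad \frac{g''}g=-\frac{(1+m)Sy\,(2t^2-Sy)}{4t^2}.$$
Integration by parts gives $tS^m-K=2m\int_0^t\frac{s^2}{1+s^2}(1+s^2)^mds$, so that $0<y<2t^2/S$. Hence $g''<0$ and $g'(\pi/3)>0$. Since $g(0+)=0$, the number $\kappa=g(\pi/3)-\frac\pi3g'(\pi/3)$ lies in $(0,mc/6)$.

[III] We now have
$$\tau=[I+g(\alpha)]+[g(\pi/3)+g'(\pi/3)(\alpha-\pi/3)-g(\alpha)],$$
and both brackets are nonnegative. If $\tau\to0$, then $\alpha$, $\rho$ and $\lambda$ converge in turn to their equilateral values. At these values the Hessian of $\tau$ is positive definite, by [I] and [II]. ∎

If $p$ is interior to a convex $n$-gon $V$, adding over the $n$ triangles with apex $p$ gives
$$mc+\int_V\big(|x-p|^r-(1+m)c\big)dx+\kappa(n-6)=\sum_i\tau(T_i)\ge0.\tag{2}$$

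Next we distribute the energy among the cells. Let $U$ be a region, a half-plane or the plane. Fix $\delta_0\le1/2$ so small that
$$25\pi\sup_{0\le t\le5}\big((t+\delta_0)^r-t^r\big)\le mc/2.$$
Consider sets $X$ whose points are at least $\delta_0$ apart. Such a set is *admissible* for $U$ if $d_X\le5$ on $U$. It is *saturated* if $d_X(x)\le3$ whenever $B(x,1)\subset U$. In either case put $V_p^\circ=V_p\cap\bar B(p,5)$ and
$$e_p=mc+\int_{V_p^\circ\cap U}\big(|x-p|^r-(1+m)c\big)dx+\kappa\sum_{z\in V_p^\circ}\Big(\frac{3\beta(p,z)}\pi-\frac6{\deg z}\Big).$$
The sum is over Voronoi vertices $z$, and $\beta(p,z)$ is the angle of $V_p$ at $z$. Let $\mu$ be the signed measure with mass $e_p$ at $p$. The angle terms cancel around each vertex, and $5^r>(1+m)c$. Hence, for finite $X$ and bounded $U$,
$$\mu(\mathbb R^2)\le\mathcal E^\circ(X,U)\le\mathcal E(X,U),\tag{3}$$
where $\mathcal E^\circ$ has $\min(d_X,5)$ in place of $d_X$. Both inequalities are equalities if $X$ is admissible.

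Suppose that $\operatorname{dist}(p,\partial U)>7$. If $p\in U$, then $V_p=V_p^\circ\subset U$, and (2) gives
$$e_p=\sum_i\tau(T_i)+\kappa\sum_z(2-6/\deg z)\ge0.\tag{4}$$
If $p\notin U$, then $e_p\ge mc-6\kappa>0$, since the exterior angles of $V_p$ total at most $2\pi$.

Let $\nu$ be the positive measure with mass $e_p$ at these points, and mass 1 at the points of $X$ within distance 7 of $\partial U$. Fix a small $\varepsilon_0>0$, depending only on $r$. Call $p$ *regular* if $\nu(\{p\})<\varepsilon_0$, and a *defect* otherwise. The definitions, (4) and Lemma 1 give the following facts.

- **(E1)** We have $|e_p|\le C$ and $|\mu|\le C\nu$. The number $e_p$ depends only on $X$ and $U$ in $\bar B(p,10)$. If $U$ is altered, $e_p$ changes by at most $C$ times the altered area in that disc.
- **(E2)** The cell of a regular point lies in $U$ and has six vertices, all of degree 3. Its neighbors are within $C\sqrt{e_p}$ of the neighbors of $p$ in some honeycomb.
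- **(E3)** If $p\in U$, $\operatorname{dist}(p,\partial U)>7$, and $X$ near $p$ is a honeycomb with its points moved by at most a small $\delta$, then $e_p\le C\delta^2$.

In Lemmas 2 to 4, $U$ is the plane or a half-plane, and $X$ is admissible. The next lemma is in the spirit of the entropy identities of DeSimone, Kohn, Müller and Otto (2001).

**Lemma 2.** *Let $R\ge20$ and $s(x)^2=R^{-2}\nu(B(x,4R))$. There are smooth fields $W,G,H$ with $|W|\le C$ and $\nabla W=\operatorname{div}G+H$, such that*
$$|W-w|+\big||w|-1_U\big|\le CRs,\qquad|G|\le Cs,\qquad|H|\le CRs^2.$$
*Moreover $|H(x)|\le Cs(x)^2/R$ if $B(x,4R)$ contains no defect.*

*Proof.* [I] Let $x\in U$ be at distance at least $2R$ from the defects. By (E2), a neighborhood of $\bar B(x,R)$ is covered by nearly equilateral Delaunay triangles, six at each vertex. Map one of them affinely, preserving orientation, onto a triangle of a fixed honeycomb of orientation 1, and continue across edges. The continuation closes up around each vertex. Since a disc is simply connected, we obtain a continuous piecewise affine map $y$. It is unique up to $y\mapsto\xi y+\text{const}$ with $\xi^6=1$.

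On a triangle with vertex $p$ we have $\operatorname{dist}^2(\nabla y,SO(2))\le Ce_p$. By (R), some rotation $Q\in\mathbb S$ satisfies
$$\int_{B(x,R)}|\nabla y-Q|^2\le CR^2\min(s(x)^2,\varepsilon_0).\tag{5}$$
Let $\tilde y$ be $y$ mollified at radius $R$, and let $f=\partial\tilde y$ and $h=\bar\partial\tilde y$ be its complex derivatives. By (5), at $x$,
$$|f-Q|+|h|+R|\nabla f|\le C\min(s,\sqrt{\varepsilon_0}).$$
In particular $|f|$ is close to 1. Also $|\nabla y-Q|\le CRs$ on the triangle containing $x$, so $|f^{-6}-w|\le CRs$.

[II] Since $\bar\partial f=\partial h$, we have for $n=\pm6$
$$\bar\partial(f^n)=\partial(nf^{n-1}h)-n(n-1)f^{n-2}h\,\partial f .$$
The quantities $f^n$, $f^{n-1}h$ and $f^{n-2}h\,\partial f$ do not depend on $\xi$, so they are single valued. The last two are $O(s)$ and $O(s^2/R)$.

Choose a smooth cutoff $\zeta$ with $|\nabla\zeta|\le C/R$. It is to vanish outside $U$ and within $2R$ of the defects, and to equal 1 at the points of $U$ farther than $3R$ from them. This is possible because every point of $\partial U$ is within distance 5 of a defect.

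Put $W=\zeta f^{-6}$. The identity with $n=-6$ gives the required form of $\bar\partial W$. Since $\bar W=\zeta f^6+O(s)$, the identity with $n=6$ gives that of $\partial W$, the $O(s)$ term being included in $G$. The terms containing $\nabla\zeta$ are $O(1/R)$ and occur only where $B(x,4R)$ contains a defect. There $R^2s^2\ge\varepsilon_0$, which gives all the remaining bounds. ∎

The next lemma says that small changes of orientation are disproportionately expensive. It plays the part of the logarithmic estimate of Lauteri and Luckhaus (2016).

**Lemma 3.** *For each $\varepsilon>0$ there are $h>0$ and $C_\varepsilon$ with the following property. If $B$ is a disc of radius $\ell\ge C_\varepsilon$, $2B\subset U$, and $E=\nu(2B)\le h\ell$, then for some $a\in\mathbb S$*
$$\ell^{-1}\int_B|w-a|\le\varepsilon E+C_\varepsilon .$$

The proof uses a test field that is small near the defects. It is built from Lemma 3.1, which replaces the foliation lemma of the same authors.

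**Lemma 3.1.** *Given $N$ open discs with total radius $\rho$ and an integer $T\ge1$, there is a smooth map $\Phi:\mathbb R^2\to\mathbb R^2$ such that $\nabla\Phi$ is the identity on the discs, and*
$$|\Phi|\le C^T\rho,\qquad|\nabla\Phi|\le C,\qquad\int|\nabla^2\Phi|^2\le CN/T .$$

*Proof.* It suffices to treat $T=1$, with $\Phi$ supported in at most $N$ open discs of total radius at most $C\rho$ that cover the given ones. Indeed, we may then repeat the construction on the new discs and average the first $T$ maps. Their Hessians are nonzero on disjoint sets. We construct the first component; the second is similar.

[I] Let the discs be $B(p_i,\rho_i)$, let $S=\{p_i\}$, and let $d=d_S$. Whitney's extension from $S$ (Stein, 1970, Chapter VI) averages, at $x\notin S$, the values at boundedly many points of $S\cap\bar B(x,Kd(x))$. Here $K$ is an absolute constant, and the $j$th derivatives of the weights are $O(d^{-j})$.

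Let $O=\bigcup B(p_i,(K+1)\rho_i)$. Let $D(x,y)$ be the infimum of the length outside $O$ of a path from $x$ to $y$, and put
$$\Psi_0(x)=\inf_y\,\big(y_1+2D(x,y)\big)\le x_1 .$$
This function is 2-Lipschitz and is constant on each disc of $O$.

If $\Psi_0(x)<x_1$, then $D(x,y)<|x-y|/2$ for some $y$. The discs of $O$ that meet $B(x,|x-y|)$ then have total diameter greater than $|x-y|/2$. Hence
$$\sum_{p_i\in B(x,t)}\rho_i\ge t/C\quad\text{for some }t>0.$$
The same holds for $x\in O$. By Vitali's lemma, all points with this property are covered by at most $N$ discs of total radius at most $C\rho$, each meeting $S$. Whenever two closed discs meet, replace them by a disc containing both, with radius at most the sum of their radii. We end with disjoint closed discs $D_j$ of radii $t_j$. Since $\Psi_0=x_1$ on $\partial D_j$, we have $|x_1-\Psi_0|\le Ct_j$ on $2D_j$.

[II] Let $\Psi$ be the Whitney extension of $\Psi_0|_S$. It is constant on each $B(p_i,\rho_i)$, and
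$$|\Psi-\Psi_0|\le Cd,\qquad|\nabla\Psi|\le C,\qquad|\nabla^2\Psi|\le C\Delta/d^2,$$
where $\Delta(x)=\operatorname{diam}(S\cap\bar B(x,Kd(x)))$.

Order $S$ so that each $p_i$ is as far as possible from its predecessors. Call that distance $\lambda_i$, with $\lambda_1=\infty$. Suppose $\Delta=\Delta(x)>0$. Every point of $S$ is within $\Delta/3$ of some $p_i$ with $\lambda_i\ge\Delta/3$. Apply this to two points at distance $\Delta$ in $S\cap\bar B(x,Kd(x))$. We obtain two distinct points, and the later one satisfies $\Delta/3\le\lambda_i\le5\Delta/3$ and $\lambda_i+|x-p_i|\le Cd(x)$. Therefore
$$\int|\nabla^2\Psi|^2\le C\sum_{i\ge2}\int\frac{\lambda_i^2\,dx}{(\lambda_i+|x-p_i|)^4}\le CN .$$

[III] Take cutoffs $\zeta_j$ equal to 1 on $D_j$ and supported inside $2D_j$. Put
$$\zeta=1-\prod_j(1-\zeta_j),\qquad \Phi_1=\zeta\,(x_1-\Psi).$$
Let $t(x)$ be the least $t_j$ with $x\in2D_j$. Since the $D_j$ are disjoint, only boundedly many such $t_j$ lie in each dyadic range. Hence $|\nabla\zeta|\le C/t$ and $|\nabla^2\zeta|\le C/t^2$, while $|x_1-\Psi|\le Ct$. Thus $|\Phi_1|\le C\rho$, $|\nabla\Phi_1|\le C$ and $|\nabla^2\Phi_1|\le|\nabla^2\Psi|+C/t$. Finally, the integral of $t^{-2}$ over $\bigcup2D_j$ is at most $CN$. ∎

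*Proof of Lemma 3.* Center $B$ at 0. Take $R$ and $T$ large and $\eta<1/4$ small. There are $N\le E/\varepsilon_0$ defects $p$ in $2B$. Apply Lemma 3.1 to the discs $B(p/\ell,4R/\ell)$. If $h$ is small enough in terms of $R,T,\eta$, then $|\Phi|\le\eta^2$.

Let $f$ have mean zero on the unit disc, with $|f|\le1$. Take $\psi$ from (B), and extend $f$ and $\psi$ by zero. The $C^{1/2}$ norm of $\psi$ is at most $C$. Let $\psi^\eta$ be its mollification at radius $\eta$, and put
$$\tilde\psi=\psi-\nabla^\perp(\psi_2^\eta\Phi_1-\psi_1^\eta\Phi_2),\qquad\nabla^\perp=(-\partial_2,\partial_1).$$
This field is supported in $B(0,5/4)$ and satisfies
$$\operatorname{div}\tilde\psi=f,\qquad |\tilde\psi|\le C,\qquad \|\nabla\tilde\psi\|_2\le C(1+\sqrt{N/T}).$$
On the small discs, $|\tilde\psi|\le|\psi-\psi^\eta|+C\eta\le C\sqrt\eta$.

Test the equation of Lemma 2 with $\tilde\psi(x/\ell)$. For $\ell\ge8R$, the integral of $s^2$ over $\frac54B$ is at most $CE$. Hence
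$$\ell^{-1}\Big|\int Wf(x/\ell)\,dx\Big|\le C\sqrt E\,(1+\sqrt{N/T})+CE/R+CR\sqrt\eta\,E .$$
By duality, the same bound holds for $\ell^{-1}$ times the $L^1(B)$ distance from $W$ to its mean. The first estimate of Lemma 2 then gives $a\in\mathbb S$ with
$$\ell^{-1}\int_B|w-a|\le CE\,(T^{-1/2}+R^{-1}+R\sqrt\eta)+CR\sqrt E .$$
Choose $T$ and $R$, then $\eta$, then $h$, and use $CR\sqrt E\le\varepsilon E/2+C_\varepsilon$. ∎

When a scale $\ell$ is given, we write $\hat w(x)=w(\ell x)$, $\hat\mu(S)=\mu(\ell S)/\ell$ and $\hat\nu(S)=\nu(\ell S)/\ell$.

**Lemma 4.** *Let $U$ be the plane or a half-plane with $0\in\partial U$, and let $O$ be bounded and open. Let $X_j$ be admissible, with scales $\ell_j\to\infty$ and $\hat\nu_j(O)$ bounded. Along a subsequence, $\hat\nu_j$ converges weakly in $O$ to a measure $\hat\nu$, and $\hat w_j\to v$ in $L^1(O)$. The limit is pure jump, $|v|=1_U$, and $|Dv|\le C\hat\nu$.*

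*Proof.* [I] Rescale Lemma 2 with $R=20$ to obtain $\nabla\hat W_j=\operatorname{div}\hat G_j+\hat H_j$. The fields $\hat G_j$, $\hat W_j-\hat w_j$ and $|\hat w_j|-1_U$ tend to 0 in $L^2_{loc}(O)$. The fields $\hat H_j$ are bounded in $L^1_{loc}(O)$, and their weak limits are dominated by $C\hat\nu$.

For a cutoff $\chi$, the function $\bar\partial(\chi\hat W_j)$ is therefore the divergence of a field tending to 0 in $L^2$, plus a term bounded in $L^1$. Convolve with $1/(\pi z)$. The first part tends to 0 in $L^2$ by Plancherel's theorem, and the second is precompact in $L^1_{loc}$. This proves everything except that $v$ is pure jump.

[II] The part of $Dv$ off $J_v$ vanishes on sets of $\sigma$-finite length. These include $\partial U$ and the set where $\limsup_{\rho\to0}\hat\nu(B(x,\rho))/\rho>0$. At any other point $x\in O\cap U$, Lemma 3 gives in the limit
$$\min_a\rho^{-1}\int_{B(x,\rho)}|v-a|=o\big(\hat\nu(B(x,3\rho))\big).$$
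For $\hat\nu$-almost every $x$ there are radii $\rho\to0$ with $\hat\nu(B(x,3\rho))\le6^3\hat\nu(B(x,\rho/2))$. For otherwise $\hat\nu(B(x,\rho))=O(\rho^3)$, which happens only on a $\hat\nu$-null set. Along these radii, test $Dv$ with a cutoff between $B(x,\rho/2)$ and $B(x,\rho)$. It follows that $dDv/d\hat\nu=0$ at $\hat\nu$-almost every such point. ∎

We can now define the cost of a straight interface. Let $a\ne b$ belong to $\mathbb S\cup\{0\}$, and let $n\in\mathbb S$. Let $u_{a,b,n}$ equal $a$ where $x\cdot n>0$ and $b$ where $x\cdot n<0$. Let $U_{a,b,n}$ be the plane if $ab\ne0$, and otherwise the half-plane where $u_{a,b,n}\ne0$. Let $Q_n$ be the open unit square centered at 0 with a side normal to $n$. Put
$$\varphi(a,b,n)=\inf\Big\{\liminf_j\hat\mu_j(Q_n):\ \ell_j\to\infty,\ X_j\text{ admissible for }U_{a,b,n},\ \hat w_j\to u_{a,b,n}\text{ in }L^1(Q_n)\Big\},\tag{6}$$
and $\varphi(a,a,n)=0$. Clearly
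$$\varphi(a,b,n)=\varphi(b,a,-n)=\varphi(\xi^6a,\xi^6b,\xi n)\qquad(\xi\in\mathbb S).\tag{7}$$
By rotation and a diagonal argument, $\varphi$ is lower semicontinuous where $a\neq b$. Hence it is a Borel function.

When point sets are pasted together, admissibility may fail on some set, which we call the *seam*. We *repair* it by deleting the points in the seam and then adding, one at a time, points of $U$ at distance more than 5 from those present. The result is admissible and is unchanged beyond distance 5 from the seam. By (E1), the affected cells have total energy $O(1)$ for each unit square meeting the seam.

Pasting two honeycombs along a line shows that $\varphi\le C$. By (4) and (E1), $\varphi\ge-C$, and $\varphi\ge0$ if $ab\ne0$.

**Lemma 5.** *Let $u$ be a polycrystal in a region $\Omega$, and let $\varepsilon>0$. For large $L$ there are finite sets $X_L$, admissible for $L\Omega$, with $\#X_L=AL^2+O(L)$. At scale $L$ they satisfy $\hat w_L\to u$ in $L^1$ and*
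$$\limsup_{L\to\infty}\hat\mu_L(S)\le F(u;S)+\varepsilon$$
*for every open $S$ with $\mathcal H^1(J_u\cap\partial S)=0$. If $u$ is constant on $B(z,2\rho)\subset\Omega$, then $X_L$ is a honeycomb on $B(Lz,L\rho)$ for large $L$.*

Two gluing lemmas are needed. The first is a version of the dislocation construction of Read and Shockley (1950).

**Lemma 5.1.** *Let $D$ be large, and consider the square with diagonal $[0,D]\times\{0\}$. Let $\Lambda$ be a nonempty honeycomb. Let $f$ be defined on the points of $\Lambda$ within distance $D$ of the center of the square, with $|f|\le2$ and Lipschitz constant at most $1/D$. Then the square can be filled with points that agree with $\Lambda$ along its lower sides and with $\{x+f(x)\}$ along its upper sides, with total energy at most $C\log D$. The only seams are within a bounded distance of the two ends of the diagonal.*

*Proof.* Let $t(x)=\min(x_1,D-x_1)$. Let $\chi$ be a Lipschitz function equal to 0 on $(-\infty,-\frac12]$ and to 1 on $[\frac12,\infty)$. Move $x\in\Lambda$ to $x+\chi(x_2/t(x))f(x)$. The displacements of nearby points differ by at most $C/t$. By (E3), $e_p\le C/t^2$ when $t\ge C$. There are $O(t)$ points with $t(x)\in[t,t+1]$, so these energies add up to at most $C\log D$. Repair the two ends. ∎

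**Lemma 5.2.** *Given $(a,b,n)$ and $\varepsilon>0$, there are $\ell\ge1/\varepsilon$ and $\delta>0$ with the following property. For any honeycombs $\Lambda^+,\Lambda^-$ with orientations within $\delta$ of $a,b$, there is a set $Y$, admissible for $U_{a,b,n}$, with $\mu(\ell Q_n)\le(\varphi(a,b,n)+\varepsilon)\ell$. It coincides with $\Lambda^\pm$ in $\{\pm x\cdot n>10\}\setminus(\ell-100)Q_n$.*

We call the part of $Y$ in $\ell Q_n$ a *tile*.

*Proof.* Take a sequence in (6) with $\hat\mu_j(Q_n)\le\varphi+\varepsilon/2$. It suffices to show that, for arbitrary $\Lambda_j^\pm$ with orientations tending to $a,b$, a tile of side $\ell_j$ exists for large $j$.

Fix $\eta$ small and $D$ large. We have $\nu_j(\ell_jQ_n)=O(\ell_j)$. By Fubini's theorem there is $t_j\in(1-2\eta,1-\eta)$ such that the $3D$-neighborhood $N_j$ of $\Gamma_j=\partial(t_j\ell_jQ_n)$ satisfies
$$\nu_j(N_j)+\int_{N_j}|w_j-u_{a,b,n}|=o(\ell_j).$$
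Cut $\Gamma_j$ into segments of length $D$, omitting a length $O(D)$ near the corners and near the line $x\cdot n=0$. For all but $o(\ell_j)$ segments, the same quantity on the concentric disc of radius $3D$ is uniformly $o(1)$.

If such a disc lies outside $U_{a,b,n}$, it contains no point of $X_j$, since any such point would be a defect. Otherwise (E2) shows that, on the concentric disc of radius $2D$, the set $X_j$ is within $o(1)$ of a honeycomb. Its orientation tends to $a$ or $b$, according to the side. Thus $X_j$ is there within $o(1)$ of a translate of $\Lambda_j^\pm$ by a vector of length at most 1. Apply Lemma 5.1 with the segment as diagonal and the upper sides facing inward.

Use $X_j$ in the rest of the interior of $\Gamma_j$ and $\Lambda_j^\pm$ in the rest of the exterior, and repair the seams. The discarded cells of $X_j$ in $\ell_jQ_n$ have nonnegative energy, except for $O(\eta\ell_j)$ cells near the line. The energy in $\ell_jQ_n$ is therefore at most
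$$\mu_j(\ell_jQ_n)+C\eta\ell_j+C\ell_j(\log D)/D+o(\ell_j).$$
A suitable choice of $\eta$ and $D$ gives the lemma. ∎

*Proof of Lemma 5.* [I] Fix a honeycomb $\Lambda_a$ of orientation $a$ for each value $a$ of $u$. Label each square of the unit grid with a value that $u(\cdot/L)$ takes on the largest part of it. Place $\Lambda_a$ in the squares labeled $a$.

Call a square *mixed* if a point of $L\partial\Omega$, or a square with a different label, lies within distance 30 of it. Within distance 40 of each mixed square, $LJ_u$ has length at least $1/C$. In the first case this holds because $\partial\Omega$ consists of curves and lies in $J_u$ up to a null set. In the second case it follows from the relative isoperimetric inequality. So there are $O(L)$ mixed squares. Away from them the set is admissible and all cells have energy zero.

[II] Fix a small $\eta$. By rectifiability and the theorems of Lusin and Egorov, all but a length $\eta$ of $J_u$ is covered by finitely many disjoint compact sets $K\subset J_u$ with the following properties.

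- $K$ lies in $\Omega$ or in $\partial\Omega$, and inside a $C^1$ arc whose normal on $K$ is $n_u$.
- The pair $(u^+,u^-)=(a,b)$ is constant on $K$, and $\varphi(a,b,n_u)$ is continuous on $K$.
- The blow-ups of $u$ converge in $L^1_{loc}$ uniformly on $K$. If $K\subset\partial\Omega$, then (T) holds uniformly on $K$.

By the tolerance $\delta$ in Lemma 5.2, rotated tiles for one normal serve for all nearby normals. After subdividing the sets $K$, we may therefore assume that a single side $\ell=\ell_K\ge1/\eta$ works at every $z\in K$. The tiles then have energy at most $(\varphi(a,b,n_u(z))+2\eta)\ell$.

Dilate the arc containing $K$ by $L$, and cut it into pieces of length $\ell+1$. In each piece that meets $LK$, choose a point $Lz$ with $z\in K$. Insert a tile with normal $n_u(z)$ that matches $\Lambda_a$ and $\Lambda_b$, centered within $o(1)$ of the midpoint of the piece. If $K\subset\partial\Omega$, choose the center so that the half-plane of the tile contains $L\Omega$ near the tile. By (T) and (E1), replacing that half-plane by $L\Omega$ changes the energy of the tile by $o(1)$.

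For large $L$ the tiles are disjoint. The grid squares near a tile, and farther than 2 from its midline, carry the labels $a$ and $b$ on the appropriate sides. So each tile creates only two bounded seams. Repair all seams.

[III] Since $K$ is compact, the pieces meeting $LK$ have total length $L\mathcal H^1(K)+o(L)$. In particular there are $O(\eta L)$ tiles. Outside the concentric squares of side $\ell-300$, the set $LJ_u$ has length $O(\eta L)$. By [I], the seams therefore cost $O(\eta L)$. Here the constants depend on $u$ but not on $\eta$.

Only $o(L)$ tiles meet $L\partial S$. The energy bounds for the tiles inside $LS$ form a Riemann sum, which is at most $L(F(u;S)+O(\eta))$. This proves the inequality. Finally, $X_L$ agrees locally with the labeled honeycombs outside $O(L)$ unit squares, and the rescaled labels converge to $u$ in $L^1$. The other assertions follow. ∎

Let $\angle(a,b)$ denote arc distance on $\mathbb S$. Put
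$$\omega(t)=\sup\{\varphi(a,b,n):\angle(a,b)=t\},\qquad\bar\omega(h)=\sup_{t\le h}\omega(t),\qquad\gamma(a,n)=\varphi(a,0,n).$$

**Lemma 6.**

(i) *If $a,a'\in\mathbb S$ and $b\in\mathbb S\cup\{0\}$, then $\varphi(a,b,n)\le\varphi(a,a',n)+\varphi(a',b,n)$.*

(ii) *If $a,b\in\mathbb S$, then $\omega(\angle(a,b))\le2\varphi(a,b,n)$.*

(iii) *We have $t/C\le\omega(t)\le Ct\log(10/t)$, and $\omega(t)/t\to\infty$ as $t\to0$.*

(iv) *The function $\gamma$ is continuous, and $\gamma\ge\kappa/10$.*

*Proof.* [I] Let $u_j$ be polygonal polycrystals in $2Q_n\cap U_{a,b,n}$ that converge to $u_{a,b,n}$ in $L^1(Q_n)$ and have no interface along $\partial Q_n$. Lemma 5 and a diagonal argument give $\varphi(a,b,n)\le\liminf F(u_j;Q_n)$.

A thin layer of orientation $a'$ gives (i). By (7), $\varphi$ is unchanged when $n$ turns through $60^\circ$. Any line is a limit of zigzags whose normals are among these six directions and whose length is greater by a factor at most $2/\sqrt3$. Thus $\varphi(a,b,n')\le2\varphi(a,b,n)$ for all $n'$, and (7) gives (ii).

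[II] The lower bound in (iii) follows from $|Dv|\le C\hat\nu$ in Lemma 4. For the upper bound we may assume that $t$ is small. The two honeycombs then differ by a rotation through $t/6$ and a translation. Join them along a line by a row of squares from Lemma 5.1 with $D=1/t$.

In particular $\omega(t)\to0$. For small $t$, Lemma 3 therefore applies to $B(0,\ell_j/4)$ along a nearly optimal sequence in (6). It gives $t\le C\varepsilon\,\omega(t)$, which completes (iii).

[III] By (i), $|\gamma(a,n)-\gamma(a',n)|\le\omega(\angle(a,a'))$. With (iii) and (7), this gives continuity.

Now let $\Omega$ be a regular hexagon with a side normal to $n$, so that $F(a1_\Omega)=\gamma(a,n)P$. Let $X$ be finite and admissible for $L\Omega$. Clip its cells to $L\Omega$, and let $n_p$ be the number of sides of a clipped cell of positive area. The inequality in (2) holds for any position of $p$, by projection onto the cell and continuity. Hence $\mathcal E(X,L\Omega)\ge\kappa\sum_p(6-n_p)$.

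We have $6-n_p=\sum(2-3\beta/\pi)$, the sum being over the angles $\beta$ of the clipped cell. Collect these terms by vertices; this is the Euler count in Wong's Theorem 1. An interior vertex or a corner of $L\Omega$ contributes at least 0, and any other boundary vertex at least 1. Consecutive boundary vertices are at most 10 apart. So $\mathcal E(X,L\Omega)\ge\kappa(LP/10-6)$, and Lemma 5 and (3) give (iv). ∎

The proof of the lower bound will create many very small jumps. The next lemma removes them.

**Lemma 7.** *For each $\delta>0$ there is $K_\delta$ with the following property. Let $U$ be a region, let $v\in BV(\mathbb R^2;\mathbb C)$ be pure jump with $|v|=1_U$, and let $S\subset U$ be a Borel set. Then some polycrystal $u$ in $U$ satisfies $|u-v|\le\delta$ and*
$$F(u)\le(1+\delta)F(v;\mathbb R^2\setminus S)+K_\delta|Dv|(S).$$

*Proof.* [I] We first find arbitrarily small $h$ such that
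$$\bar\omega(h)\min(1,t/h)\le10\,\omega(t)\qquad(0<t\le\pi).\tag{8}$$
Let $\psi(s)=\inf_{t\le s}\omega(t)/t$. By Lemma 6(iii), $\psi(s)\to\infty$ as $s\to0$, and $\psi(s)\le C\log(10/s)$. So $\psi(s^4)>5\psi(s)$ cannot hold for all small $s$. Hence there are arbitrarily small $h$ with $\psi(h^2)\le5\psi(\sqrt h)$.

By Lemma 6(i), $\bar\omega(h)\le(h/t)\omega(t)+\bar\omega(h^2)$ for every $t\le h^2$. For small $h$ as above, it follows that
$$\bar\omega(h)\le2h\psi(h^2)\le10h\psi(\sqrt h).$$
This proves (8) for $t\le\sqrt h$. For $t>\sqrt h$, Lemma 6(iii) gives $\bar\omega(h)\le\omega(t)$.

Choose $q$ such numbers $h_1>\dots>h_q$. Choose them so that, at each step, $\bar\omega(h_i)$ is at least halved and $\bar\omega(h_i)/h_i$ is at least doubled. Summing two geometric series gives
$$\sum_i\bar\omega(h_i)\min(1,t/h_i)\le40\,\omega(t).\tag{9}$$

[II] Pick $h$ uniformly from $h_1,\dots,h_q$, and place on $\mathbb C$ a square grid of mesh $h/4$ with a uniform random shift. Choose a point of $\mathbb S$ in each grid cell that meets $\mathbb S$. Let $T$ send each point of $\mathbb S$ to the chosen point of its cell, and let $T0=0$. Put $u=T\circ v$.

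Apply the coarea formula to $\operatorname{Re}v$ and $\operatorname{Im}v$. Since $v$ is pure jump, it shows that almost surely $u$ is a polycrystal and $J_u\subset J_v$ up to a null set. By Fubini's theorem, its traces are almost surely $Tv^\pm$ almost everywhere on $J_v$.

Two points $a,b\in\mathbb S$ at arc distance $t$ are separated by the grid with probability at most $C\min(1,t/h)$. Each is moved by at most $h$. By Lemma 6(i), (ii) and (9),
$$\mathbb E\,\varphi(Ta,Tb,n)\le\varphi(a,b,n)+C\omega(t)/q\le(1+C/q)\,\varphi(a,b,n).$$
On $\partial U$ we have $\gamma(Ta,n)\le(1+10\bar\omega(h_1)/\kappa)\gamma(a,n)$. On $S$ we use $\mathbb E\,\varphi(Ta,Tb,n)\le C|a-b|/h_q$. Take $q$ large and $h_1$ small, integrate over $J_v$, and choose an outcome at which $F(u)$ is at most its mean. ∎

A single passage to the limit at the scale of the whole region would lose thin grains lying along a curved boundary. We therefore work on discs whose radii decrease towards the boundary, down to a fixed radius at which the boundary is nearly straight.

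Let $U$ be a region. A disc $B=B(z,\ell)$ is *inner* if $4B\subset U$. It is *flat* if $z\in\partial U$, $\mathcal H^1(\partial U\cap B)\le2\ell+1$, and there is a half-plane $\Pi$ with $z\in\partial\Pi$ such that $(U\triangle\Pi)\cap4B$ lies within $1/\ell$ of $\partial\Pi$.

**Lemma 8.** *For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $X$ be saturated for a region $U$. Let $B$ be an inner or flat disc of radius $\ell\ge C_\varepsilon$, and let $E=\nu(2B)$. Then there is a pure jump $v\in BV(B)$ with $|v|=1_U$ such that*
$$\ell^{-1}\int_B|v-w|\le\varepsilon E+C_\varepsilon,\qquad\int\chi\,dF(v;\cdot)\le\int\chi\,d\mu+\varepsilon E+C_\varepsilon\tag{10}$$
*for every $\chi\ge0$ that vanishes outside $B$ and has Lipschitz constant at most $1/\ell$.*

*Proof.* [I] In the inner case let $\Pi$ be the plane. In both cases $d_X\le5$ on $\Pi\cap3B$, so $X$ becomes admissible for $\Pi$ after points are added outside $3B$. In the inner case, passing to this set and to $\Pi$ changes nothing on $2B$. In the flat case it changes $\mu$ on $2B$ by $O(1)$ in total variation, $\nu(2B)$ by $O(\ell)$, and $w$ on an area $O(\ell)$. In the flat case we also have $E\ge\ell/C$.

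If $E\le h\ell$ with $h$ small, then $B$ is inner, and the constant given by Lemma 3 satisfies (10). If $E\ge K\ell$ with $K$ large, take $v=1_U$, for which both errors are $O(\ell)$.

It remains to show that, when $h\ell\le E\le K\ell$, both errors can be made $o(\ell)$ uniformly as $\ell\to\infty$. It is enough to do this along a subsequence of any given sequence of such configurations. After rigid motions and rescaling, $B$ is the unit disc and $\Pi$ is the plane or $\{x_2>0\}$. Lemma 4 gives limits $v,\hat\nu,\hat\mu$ on $2B$. The convergence $\int\chi\,d\hat\mu_j\to\int\chi\,d\hat\mu$ is uniform over our compact family of functions $\chi$.

[II] We show that $\hat\mu\ge F(v;\cdot)$ by the blow-up method of Fonseca and Müller (1993). Let $J\subset J_v$ be a Borel set of finite length containing $J_v\cap\partial\Pi$. Since $\hat\mu\ge-C\mathcal H^1|_{\partial\Pi}$, the part of $\hat\mu$ singular to $\mathcal H^1|_J$ is nonnegative.

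At almost every $x\in J$, the density of the remaining part is $\lim_{\rho\to0}\hat\mu(x+\rho Q_n)/\rho$, where $n=n_v(x)$. At such a point the blow-ups of $v$ tend to $u_{v^+,v^-,n}$. Choose $\rho\to0$ with $\hat\nu(\partial(x+\rho Q_n))=0$, and then choose $j=j(\rho)$ large. After translation, the sets $X_j$ at the scales $\rho\ell_j$ form a sequence as in (6). (If $x\in\Pi$, first add points outside $\Pi$ to make them admissible for the plane.) The density is therefore at least $\varphi(v^+,v^-,n)$. Let $J$ increase to $J_v$. This proves the claim and settles the inner case.

[III] In the flat case, $v$ must be fitted to the rescaled regions $\hat U_j$. Let $v_t$ be the trace of $v$ from above on the line $x_2=t$. Then $v_t\to v_0$ in $L^1(-1,1)$ as $t\downarrow0$. Given $\eta>0$, choose a step function $f:[-1,1]\to\mathbb S$, and then $t>0$, such that
$$\int_{-1}^1\big[\omega(\angle(f,v_0))+\omega(\angle(f,v_t))\big]dx_1\le\eta,\qquad t\cdot(\text{number of steps})\le\eta .$$
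Let $v^{(j)}$ equal $v$ above the line $x_2=t$, and $f(x_1)1_{\hat U_j}$ below it. For large $j$, the new horizontal and vertical interfaces cost at most $C\eta$, and $\|v^{(j)}-v\|_{L^1(B)}\le C\eta$.

The sets $\hat U_j$ converge to $\Pi$ in $B$, and their perimeters in $B$ converge to that of $\Pi$. By Reshetnyak's continuity theorem, the joint distributions of position and inner normal $n_j$ under length converge weakly. The limit gives no mass to the discontinuities of $f$. Hence, uniformly in $\chi$,
$$\int_{\partial\hat U_j}\chi\,\gamma(f(x_1),n_j)\,d\mathcal H^1\to\int_{\partial\Pi}\chi\,\gamma(f,n)\,dx_1\le\int_{\partial\Pi}\chi\,\gamma(v_0,n)\,dx_1+\eta ,$$
where $n=(0,1)$. With [II], both rescaled errors for $v^{(j)}$ are at most $C\eta+o(1)$. Since $\eta$ is arbitrary, the lemma follows. ∎

We can now prove the lower bound.

**Theorem 1.** *Let $\Omega$ be a region, and let $K,\delta>0$. The following holds for all large $L$. If $X$ is finite and $\mathcal E(X,L\Omega)\le KL$, there is a polycrystal $u$ in $\Omega$ such that, at scale $L$,*
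$$\|u-\hat w\|_{L^1}\le\delta,\qquad F(u)\le\mathcal E(X,L\Omega)/L+\delta .$$

*Proof.* Put $U=L\Omega$. In this proof constants may depend on $\Omega$ and $K$.

[I] Modify $X$ by repeating two moves.

- Delete a point that is closer than $\delta_0$ to another. By the choice of $\delta_0$, this lowers $\mathcal E^\circ$ by at least $mc/2$.
- Add a point $x$ with $B(x,1)\subset U$ and $d_X(x)>3$. This lowers $\mathcal E^\circ$ by at least $\pi(2^r-1)-mc\ge mc/2$, since $c\le1$.

As $\mathcal E^\circ$ is bounded below, the process ends in a saturated set. By (3) and (4), its measures satisfy
$$-CL\le\mu(\mathbb R^2)\le\mathcal E(X,U),\qquad \nu(\mathbb R^2)\le CL,$$
and there were only $O(L)$ moves. The orientation field has changed only within a bounded distance of $\partial U$ or of a point involved in a move, hence on an area $O(L)$. From now on we use the saturated set.

[II] Fix $\varepsilon>0$ and a large $R\ge16C_\varepsilon$. Let $Z$ be the set of $z\in\partial U$ for which $B(z,R)$ is flat. By (T), $\mathcal H^1(\partial U\setminus Z)=o(L)$. Take three families of discs.

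1. Discs of radius $R$, centered at a maximal $R/8$-separated subset of $Z$.
2. Discs of radius $R$, centered at a maximal $R/8$-separated subset of $\{z\in\partial U:d_Z(z)\ge R/8\}$.
3. For each $t=2^iR/4$ with $i\ge0$, discs of radius $t/4$, centered at a maximal $t/8$-separated subset of $\{x\in U:t\le\operatorname{dist}(x,\partial U)<2t\}$. These discs are inner.

List them all as $B_i=B(z_i,\ell_i)$. The discs $\frac12B_i$ cover $U$ and the $R/4$-neighborhood of $\partial U$. The discs $2B_i$ have bounded overlap, and discs $B_i,B_j$ that meet have comparable radii. There are at most $CL/R$ discs in all, since the $t$-neighborhood of $\partial U$ has area at most $CLt$ for $t\le CL$.

For the second family, the discs $B(z_i,R/16)$ are disjoint, and each contains a length at least $R/16$ of $\partial U\setminus Z$. So this family has $o(L)$ members. The part of $Z$ in each member is covered by boundedly many flat discs. Hence the members together contain a length $o(L)$ of $\partial U$.

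Put $v_i=1_U$ on the discs of the second family, and take $v_i$ from Lemma 8 on the others. The errors in (10), summed over all the discs, are at most
$$\Theta=C\varepsilon L+CC_\varepsilon L/R+o(L).$$

[III] Choose independent radii $\rho_i$, uniform on $(\ell_i/2,\ell_i)$. Let $v(x)=v_i(x)$ for the first $i$ with $x\in B(z_i,\rho_i)$, and let $v(x)=0$ if there is no such $i$. Then $v$ is pure jump, $|v|=1_U$, and $\int|v-w|\le CL\Theta$.

Let $\chi_i(x)$ be the probability that the index $i$ is chosen at $x$. It equals $\eta_i\prod_{j<i}(1-\eta_j)$, where $\eta_j(x)=\mathbb P(|x-z_j|<\rho_j)$. Its Lipschitz constant is therefore at most $C/\ell_i$. We have $\sum\chi_i\le1$, with equality wherever $\mu$ can be negative.

Let $S$ be the part of $U$ lying on the circles $\partial B(z_i,\rho_i)$. Almost surely these circles meet $\partial U$, the sets $J_{v_j}$ and one another in sets of length zero. By (10),
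$$\mathbb E\,F(v;\mathbb R^2\setminus S)=\sum_i\int\chi_i\,dF(v_i;\cdot)\le\mu(\mathbb R^2)+C\Theta .$$
A jump of $v$ across the $i$th circle is a difference $v_i-v_j$. Averaging over $\rho_i$ gives
$$\mathbb E\,|Dv|(S)\le\sum_{i,j}\frac2{\ell_i}\int_{B_i\cap B_j}|v_i-v_j|\le C\sum_i\ell_i^{-1}\int_{B_i}|v_i-w|\le C\Theta .$$

Apply Lemma 7 with a parameter $\delta'<1$. For some choice of the radii we obtain a polycrystal $u'$ in $U$ with
$$F(u')\le(1+\delta')\,\mathcal E(X,U)+C(1+K_{\delta'})\Theta,\qquad\int|u'-w|\le\delta'AL^2+CL\Theta .$$
Put $u(x)=u'(Lx)$, so that $F(u)=F(u')/L$. Choose first $\delta'$, then $\varepsilon$, then $R$, and finally let $L$ be large. ∎

*Proof of Theorem 2.* [I] Since $\varphi$ is bounded, $\sigma=\sigma(\Omega)$ is finite. By Lemma 6(iv), $\sigma\ge\kappa P/10$.

Let $L=\sqrt{k/A}$ and $\varepsilon>0$. Choose a polycrystal $u$ with $F(u)<\sigma+\varepsilon$. Making $u$ constant on a disc of radius $\rho$ inside $\Omega$ adds at most $C\rho$ to $F(u)$, so we may assume that $u$ is constant on some disc. Lemma 5 and (3) give a set with energy at most $(\sigma+3\varepsilon)L$ and with $k+n$ points, where $n=O(L)$. This set is a honeycomb on a disc of radius proportional to $L$.

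[II] We correct the number of points inside that disc. Let $s_0$ be the distance between neighbors in a honeycomb. Take a rectangle of width $b$, bounded above and below by two rows of the honeycomb that are $q=\lfloor\sqrt L\rfloor$ gaps apart. Refill it with staggered rows forming $q+j$ equal gaps, where $j$ is even, and repair its two ends.

The number of points changes by $jb/s_0+O(\sqrt L)$. Take $j$ of sign opposite to $n$, and take $b=s_0|n|/|j|$. If $|j|$ is a sufficiently large constant, the rectangle fits in the concentric disc of half the radius. By (E3), each of its $O(L^{3/2})$ cells away from the ends has energy $O(1/L)$. The ends cost $O(\sqrt L)$.

The count is now $k+O(\sqrt L)$. Make it exactly $k$ by adding or deleting well separated points in the remaining honeycomb, at a cost $O(1)$ each. Thus (1) is at most $(\sigma+3\varepsilon)L+O(\sqrt L)$. Since $\varepsilon$ is arbitrary, it is at most $(\sigma+o(1))L$.

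[III] Theorem 1 now applies to the dilated optimal sets. Letting $\delta\to0$ slowly, we obtain polycrystals $u_k$ with $\|u_k-w_k\|_{L^1}\to0$ and
$$\sigma\le F(u_k)\le\frac{L^{r+2}M_k-ck}{L}+o(1)\le\sigma+o(1).$$
Both assertions follow. ∎

Theorem 2 identifies $\sigma$ as the value of a variational problem, but it does not evaluate $\varphi$. It also leaves out sets with slits or infinitely many holes, which a broad reading of Wong's hypothesis would admit.

## 3. ILLUSTRATIONS

By (7), $\gamma(a,n)$ depends only on $a\bar n^6$. Let $\gamma_*>0$ be its minimum and $\bar\gamma$ its mean over $a\in\mathbb S$. Both depend only on $r$.

**Corollary.** *For every region, $\gamma_*P\le\sigma(\Omega)\le\bar\gamma P$. If $\Omega$ is a polygon whose sides are all parallel to sides of one equilateral triangle, then*
$$\sigma(\Omega)=\gamma_*P\qquad\text{and}\qquad\min_{a\in\mathbb S}\int_\Omega|w_k-a|\to0 .$$

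*Proof.* By Lemma 6, every polycrystal satisfies
$$F(u)\ge\gamma_*P+|Du|(\Omega)/C.$$
Averaging $F(a1_\Omega)$ over $a$ gives the upper bound. For the polygons described, $n^6$ is the same on all sides, so $F(a1_\Omega)=\gamma_*P$ for some $a$. The polycrystals of Theorem 2 then satisfy $|Du_k|(\Omega)\to0$, and Poincaré's inequality completes the proof. ∎

For these polygons, the optimal clusters thus have asymptotically a single orientation. The Corollary also gives a limit with no unknown constant. For an equilateral triangle and a regular hexagon of the same area, the ratio of the remainders $M_k-cA(A/k)^{r/2}$ tends to the ratio of the perimeters, which is $\sqrt{3/2}$, for every $r>0$.

For $r=2$, the constant $\gamma_*$ can be bounded explicitly. Here $s_0^2=2/\sqrt3$. Fill a half-plane with rows of a honeycomb parallel to its edge, the first row being at distance $y$ from the edge. Only the cells of the first row have nonzero energy, and each has
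$$e_p=\frac c2+s_0y\Big(\frac{s_0^2}{12}+\frac{y^2}3-2c\Big).$$
This is least when $y=s_0\sqrt7/6$. Therefore
$$0<\gamma_*\le\frac1{s_0}\Big(\frac{5\sqrt3}{108}-\frac{7\sqrt7}{243}\Big)<0.0037 .$$
We have not proved that this upper bound is the value of $\gamma_*$. Nor have we decided whether more than one grain is needed in the unit square, the region used in Wong's experiments.
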